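\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\E}{\mathbb{E}}
\newcommand{\g}{\gamma}
\newcommand{\bS}{\overline{S}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Recovering Episodes from Network Message Logs:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the algorithm with which Satpathi, Deb, Srikant and Yan divide a network message log into episodes. It cuts the log where the two sides differ most in message frequencies and mean inter-arrival time, and then repeats on each side. Their main theorem bounds the number of messages needed to recover all change points. We give a short, self-contained proof. The key step is a deterministic inequality: a cut that is best for a whole segment must also score well inside the single episode that contains it. Inside one episode the score is only noise, so an accepted cut must lie near an end of that episode. With one Chernoff bound, this shows that $O((M+\log((k+1)/\beta))/\epsilon)$ messages of $M$ types suffice to locate $k$ change points to relative accuracy $\epsilon$ with probability $1-\beta$. This implies the original bound and improves its dependence on $M$ and $\epsilon$. The same inequality also proves their consistency theorem.
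\end{abstract}

\section{Introduction}
A fault in a data center network shows up as a stream of error messages, mixed in one log with the streams of other faults. The CD-LDA method of Satpathi, Deb, Srikant and Yan \cite{SDSY} separates these streams in two phases. A change-point detection algorithm, called CD, cuts the log into \emph{episodes} during which the set of active faults is constant. A topic model is then fitted with the episodes as documents.

The theory in \cite{SDSY} concerns the first phase. Its main result \cite[Theorem 2]{SDSY} says that, for sufficiently small tuning parameters and accuracy $\epsilon$, and for any $c>0$, CD finds all $k$ change points to within $\epsilon n$ with probability $1-\beta$ once the number of messages satisfies
\begin{equation}\label{eq:old}
n=\Omega\left(\max\left(\frac{\log\frac{2k+1}{\beta}}{\epsilon^2},\ \frac{M^{1+c}}{\epsilon^{2(1+c)}}\right)\right).
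\end{equation}
Here $M$ is the number of message types. Our purpose is to prove this result simply. The idea is visible in an example.

{\bf Motivating Example:} Suppose that a log has ten episodes of equal length and that the best cut falls well inside the fourth. This cut scores at least as high as the cuts at the two ends of the fourth episode. Lemma~\ref{lem:key} below shows that it then keeps at least a tenth of its score when the other nine episodes are deleted. After the deletion, the score compares two long samples from the same distribution, so it is small. Hence the original score was small too, and the algorithm rejects the cut. We never need to know what the other nine episodes contain.

\subsection{Contributions}
\begin{itemize}
\item {\em A simpler proof:} The analysis in \cite{SDSY} has seven lemmas. They determine the shape of the limiting score by a case analysis of signs, bound its slope near the change points, and transfer this to finite samples by the method of types and Pinsker's inequality. We use two lemmas, one proved by the triangle inequality and one by a Chernoff bound. No estimate on the shape or slope of the limiting score is needed, and all $k\ge0$ are treated together.

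\item {\em A stronger conclusion:} The error in each change point is at most a number of messages that does not grow with $n$. As a result, \eqref{eq:old} improves to a bound that is linear in $M$ and in $1/\epsilon$.

\item {\em The whole recursion:} Later calls of CD work on segments whose ends are random and slightly misplaced. One event covers all these calls, and the errors do not accumulate.
\end{itemize}

\subsection{Context and Related Work}
{\bf Binary segmentation:} CD is a form of binary segmentation \cite{Vos}, modeled on the method of Matteson and James \cite{MJ}. The usual analyses \cite{Ven,Fry,WYR} show that a population score peaks at a change point, estimate how fast it falls away from the peak, and compare this fall with the noise. The proof in \cite{SDSY}, which is the only earlier proof of \eqref{eq:old} known to us, follows the same plan. We borrow from this literature the induction over segments whose ends are close to change points. Lemma~\ref{lem:key} replaces the study of the peak.

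{\bf A single change point:} Estimators that maximize a weighted seminorm of the difference of two empirical measures were studied in \cite{Car,Dum,BWZ}, and the rate $1/n$ is known for them \cite{Dum,BWZ}. Writing the score as a tied-down partial sum divided by a weight, and comparing the maximizer with the true change point by the triangle inequality, are standard there; see \cite{BWZ}. We compare the maximizer with both ends of its episode at once, which cancels the signal.

{\bf Geometry of partial sums:} Romano et al.\ \cite{FOCuS,Pap} speed up likelihood-based detection using the fact that an optimal cut lies on the convex hull of the partial-sum path. Lemma~\ref{lem:key} is a quantitative statement of a similar kind for the score of CD. Its proof uses the familiar device of touching a function by a parabola, as in maximum principles. We have not seen this inequality used to analyze binary segmentation.

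{\bf Concentration:} Bounding an $\ell_1$ deviation by a union over sign patterns is standard; see \cite{Wei}.

\section{Problem Statement and Preliminaries}
{\bf Messages and episodes:} The log consists of messages $X_1,\ldots,X_n\in\{1,\ldots,M\}$ with inter-arrival times $\Delta t_1,\ldots,\Delta t_n$. Let
\[
0=\tau_0<\tau_1<\cdots<\tau_k<\tau_{k+1}=n,\qquad \g_r=\tau_r/n.
\]
For $0\le r\le k$, episode $r$ consists of the indices $\tau_r<s\le\tau_{r+1}$. Each of the sequences $(X_s)$ and $(\Delta t_s)$ has independent terms, identically distributed within each episode. The two sequences may depend on each other. For the finite sample result we assume, as in \cite{SDSY}, sub-Gaussian inter-arrival times:
\begin{equation}\label{eq:subg}
\E e^{\theta(\Delta t_s-\E\Delta t_s)}\le e^{\sigma^2\theta^2/2}\quad\text{for all }\theta\in\mathbb{R}.
\end{equation}
Put $Z_s=(e_{X_s},\Delta t_s)\in\mathbb{R}^{M+1}$, where $e_1,\ldots,e_M$ are the unit vectors of $\mathbb{R}^M$. Its mean $\mu_r$ in episode $r$ lists the message probabilities and the mean inter-arrival time. Adjacent episodes differ, that is, $\mu_{r-1}\ne\mu_r$.

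{\bf Problem Statement:} From the log, determine $k$ and estimate the change points $\tau_1,\ldots,\tau_k$.

{\bf Notations:} We write $\|\cdot\|$ for the $\ell_1$ norm. For a vector-valued function $f$, define the chord slope, and the \emph{score} of a cut at $l\in(u,v)$, by
\begin{align*}
f[a,b]&=f[b,a]=\frac{f(b)-f(a)}{b-a},\\
d_f(u,l,v)&=\big\|f[u,l]-f[l,v]\big\|.
\end{align*}
Let $S(l)=Z_1+\cdots+Z_l$ and $\bS(l)=\E S(l)$. Then $\bS(l)=nF(l/n)$, where $F$ is the continuous function on $[0,1]$ with $F(0)=0$ and slope $\mu_r$ on $[\g_r,\g_{r+1}]$. We use three parameters of the model:
\begin{gather*}
\rho=\min_r(\g_{r+1}-\g_r),\qquad R=\max_{r,r'}\|\mu_r-\mu_{r'}\|,\\
D^*=\min_{i,j:\,j\ge i+2}\ \max_{i<r<j}\ d_F(\g_i,\g_r,\g_j),
\end{gather*}
with $D^*=\infty$ if $k=0$. We always have $D^*>0$. Indeed, if the maximum vanished for some $i,j$, then every vertex of the graph of $F$ between $\g_i$ and $\g_j$ would lie on one chord, which would force $\mu_i=\mu_{i+1}$.

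\section{Algorithm CD}
\subsection{Change-point Detection}
The slope $S[u,l]$ is the average of $Z_{u+1},\ldots,Z_l$. So $d_S(u,l,v)$ is the $\ell_1$ distance between the empirical message distributions on the two sides of $l$, plus the absolute difference of the mean inter-arrival times. This is the metric $\widehat D(l)$ of \cite{SDSY} on the segment $(u,v]$.\footnote{The displayed averages in \cite{SDSY} are off by one, dividing $l-1$ terms by $l$. We use the empirical averages that its text describes.} Algorithm~\ref{alg:CD} applies it recursively, with a margin $\alpha$ and a threshold $\delta$.

\begin{algorithm}
\caption{CD$(\alpha,\delta)$, after \cite{SDSY}}\label{alg:CD}
\begin{algorithmic}[1]
\State Call \textsc{Split}$(0,n)$.
\Procedure{Split}{$u,v$}
\State Set the margin $h=\alpha n$ or $h=\alpha(v-u)$.
\State The \emph{candidates} are the integers in $(u+h,v-h)$.
\State If there is no candidate, return.
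\State Let $l$ be any candidate maximizing $d_S(u,l,v)$.
\If{$d_S(u,l,v)>\delta$}
\State Output $l$; call \textsc{Split}$(u,l)$ and \textsc{Split}$(l,v)$.
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsubsection{Discussion: How is the margin applied?}
The margin in \cite{SDSY} can be read as a fraction of the whole log or of the current segment. Our proof covers both readings.

We maximize only over cuts outside the margins. This is the range on which the uniform estimates of \cite[Appendices E and G]{SDSY} are stated. The pseudocode in \cite{SDSY}, taken literally, maximizes over all cuts and tests the margin afterwards, and the theorem is false for that reading. To see this, take $M=2$, constant inter-arrival times, and one change at $n/2$ from $(0.6,0.4)$ to $(0.4,0.6)$. In probability, $d_S(0,1,n)\to1$, while the largest score with $\alpha n<l<(1-\alpha)n$ is at most $0.4+o(1)$. The unrestricted maximizer therefore falls in a margin, and nothing is reported, with probability tending to one.

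\subsection{Analysis of CD}
We first prove the deterministic inequality. Consistency follows by applying it to $F$, and the sample complexity by applying it to $S$.

\subsubsection{Restricting a best cut to a smaller segment}
The following holds for an arbitrary function $f$.

\begin{lemma}\label{lem:key}
Let $u\le a<l<b\le v$. Suppose that $d_f(u,x,v)\le d_f(u,l,v)$ for each $x\in\{a,b\}\setminus\{u,v\}$. Then
\[
d_f(u,l,v)\le\frac{v-u}{b-a}\,d_f(a,l,b).
\]
\end{lemma}

\begin{proof}
Subtracting an affine function from $f$ changes no score, so assume $f(u)=f(v)=0$. For $u<x<v$ we then have
\[
\|f(x)\|=w(x)\,d_f(u,x,v),\qquad w(x)=\frac{(x-u)(v-x)}{v-u}.
\]
Write $d=d_f(u,l,v)$. Thus $\|f(l)\|=d\,w(l)$, while $\|f(a)\|\le d\,w(a)$ and $\|f(b)\|\le d\,w(b)$. By the triangle inequality,
\begin{align*}
d_f(a,l,b)&=\left\|\Big(\frac1{l-a}+\frac1{b-l}\Big)f(l)-\frac{f(a)}{l-a}-\frac{f(b)}{b-l}\right\|\\
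&\ge d\,\big(w[a,l]-w[l,b]\big)=d\,\frac{b-a}{v-u}.
\end{align*}
The last step uses $w[x,y]=(u+v-x-y)/(v-u)$.
\end{proof}

\subsubsection{Consistency}
Fix the episode distributions and the fractions $\g_r$, and let $n\to\infty$ with $\tau_r=\lfloor\g_rn\rfloor$. The next result contains \cite[Theorem 1]{SDSY}. It needs only finite means.

\begin{theorem}\label{th:cons}
For each $\g\in(0,1)$, the score $d_S(0,\lfloor\g n\rfloor,n)$ converges in probability to $D(\g)=d_F(0,\g,1)$. If $k\ge1$, then $D$ attains its maximum, and does so only at change points.
\end{theorem}

\begin{proof}
The law of large numbers in each episode gives $S(\lfloor xn\rfloor)/n\to F(x)$, and hence the limit. Let $k\ge1$ and $D_{\max}=\max_{1\le r\le k}D(\g_r)$, so that $D_{\max}\ge D^*>0$. Suppose $\g_r<\g<\g_{r+1}$ and $D(\g)\ge D_{\max}$. Since $F$ is affine on $[\g_r,\g_{r+1}]$, Lemma~\ref{lem:key} gives
\[
D(\g)\le\frac{d_F(\g_r,\g,\g_{r+1})}{\g_{r+1}-\g_r}=0,
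\]
a contradiction.
\end{proof}

\subsubsection{Sample complexity}
We now fix $n$ and use the notion of correctness from \cite{SDSY}.

\begin{definition}\label{def:correct}
CD is correct with accuracy $\epsilon$ if it outputs exactly $k$ points $\widehat\tau_1<\cdots<\widehat\tau_k$ and $|\widehat\tau_r-\tau_r|<\epsilon n$ for every $r$. When $k=0$, we require every candidate to score below $\delta$.
\end{definition}

\begin{theorem}\label{th:main}
Let $0<\alpha<\rho$, $0<\delta<D^*$ and $0<\beta<1$. Put
\begin{gather*}
\eta=\frac{\min(1,\alpha\delta,D^*-\delta)}{5},\qquad \kappa=\frac{\eta^2}{4(1+\sigma^2)},\\
m=\frac1{2\kappa}\log\frac{2^{M+2}(k+1)}{\kappa\beta},\\
\epsilon_0=\min\left(\frac{\rho-\alpha}{2},\frac{\alpha^2\eta}{4\eta+R}\right).
\end{gather*}
If $\epsilon>0$ and $n>m/\min(\epsilon,\epsilon_0)$, then with probability at least $1-\beta$, CD is correct with accuracy $\epsilon$, and moreover $|\widehat\tau_r-\tau_r|\le m$ for every $r$.
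\end{theorem}

\begin{remark}
{\em For $\epsilon\le\epsilon_0$, the condition on $n$ holds when
\begin{equation}\label{eq:new}
n\ge C\,\frac{M+\log\frac{k+1}{\beta}}{\epsilon},
\end{equation}
where $C$ depends only on $\kappa$. If $\delta\le\min(1,D^*/2)$, then $\eta=\alpha\delta/5$, so $C$ depends only on $\alpha,\delta,\sigma$. The constant hidden in \eqref{eq:old} also depends on these. Replacing $C$ by $C/\epsilon_0$ covers every $\epsilon\le1$. Since $M\ge1$ and $\epsilon\le1$, the right side of \eqref{eq:new} is at most $2C$ times the maximum in \eqref{eq:old}, for every $c>0$. So Theorem~\ref{th:main} implies \cite[Theorem 2]{SDSY}. In both results the logarithmic dependence on $k$ is for fixed $\alpha$, and $\alpha<1/(k+1)$.}
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:main}]
From $n>m/\epsilon_0$ we have
\begin{equation}\label{eq:room}
\rho n-2m>\alpha n,\qquad (4\eta+R)\,m<\eta\,\alpha^2n.
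\end{equation}
In particular $\alpha^2n>4m$. The only probabilistic input is that long averages starting at or near an episode boundary are accurate. This is proved in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:conc}
With probability at least $1-\beta$,
\[
\big\|S[a,l]-\bS[\tau,l]\big\|\le2\eta
\]
for all $\tau\in\{\tau_0,\ldots,\tau_{k+1}\}$ and $a,l\in\{0,\ldots,n\}$ such that
\begin{itemize}
\item[(i)] $a=\tau$ and $|l-a|>m$, or
\item[(ii)] $|a-\tau|\le m$ and $|l-a|>\alpha^2n$.
\end{itemize}
\end{lemma}

We work on this event. Say that a call \textsc{Split}$(u,v)$ has \emph{type} $(i,j)$, where $i<j$, if $|u-\tau_i|\le m$ and $|v-\tau_j|\le m$. Its \emph{inner} change points are the $\tau_r$ with $i<r<j$.

For such a call, \eqref{eq:room} gives $v-u>\alpha n$, so $\alpha^2n\le h\le\alpha n$ under either choice of margin. Every inner change point is a candidate, because $\rho n-m>h$. Every candidate lies strictly between $\tau_i$ and $\tau_j$, because $h>m$.

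\textbf{Step 1: A best cut that is far from all inner change points is rejected.}
Let $l$ be a maximizing candidate at distance more than $m$ from every inner change point. Then $\tau_r<l<\tau_{r+1}$ for some $i\le r<j$. Set
\[
a=\begin{cases}u,&r=i,\\ \tau_r,&r>i,\end{cases}\qquad
b=\begin{cases}v,&r+1=j,\\ \tau_{r+1},&r+1<j.\end{cases}
\]
Apply Lemma~\ref{lem:conc}, using (i) at an inner change point and (ii) at $u$ or $v$. Since $\bS[\tau_r,l]=\bS[\tau_{r+1},l]=\mu_r$, both $S[a,l]$ and $S[l,b]$ are within $2\eta$ of $\mu_r$. Hence $d_S(a,l,b)\le4\eta$.

Each of $a,b$ is an end of the segment or a candidate, so Lemma~\ref{lem:key} applies. As $b-a\ge\rho n-2m>\alpha n$, it gives
\[
d_S(u,l,v)\le4\eta/\alpha<\delta.
\]

\textbf{Step 2: If there is an inner change point, a cut is accepted.}
By the definition of $D^*$, some inner $\tau_r$ has $d_{\bS}(\tau_i,\tau_r,\tau_j)\ge D^*$. It is a candidate, and Lemma~\ref{lem:conc}(ii) at $u$ and at $v$ gives
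\[
d_S(u,\tau_r,v)\ge D^*-4\eta>\delta.
\]

\textbf{Step 3: Induction.}
We claim that a call of type $(i,j)$, together with its descendants, outputs one point within $m$ of each inner change point and nothing else. We use induction on $j-i$. If $j=i+1$, there is no inner change point, so by Step 1 all candidates score below $\delta$ and nothing is output. If $j\ge i+2$, the call outputs a point $l$ by Step 2, and $l$ is within $m$ of an inner $\tau_r$ by Step 1. The two new calls have types $(i,r)$ and $(r,j)$, and the claim follows.

The first call has type $(0,k+1)$. Since $2m<\rho n$, the $k$ outputs are ordered like the change points they estimate. Finally, $m<\epsilon n$.
\end{proof}

\section{Conclusions and future work}
Both guarantees for CD follow from one inequality, which reduces the study of a best cut to the episode that contains it. The inequality holds for every norm and uses no probability. To treat dependent messages or another norm, one therefore only has to prove an analogue of Lemma~\ref{lem:conc}. We have not tried to optimize the dependence on $\alpha$ and $\delta$.

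\appendices
\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}
Let $W=S-\bS$. We first show that, with probability at least $1-\beta$,
\begin{equation}\label{eq:cone}
\|W(l)-W(\tau)\|\le\eta\,(|l-\tau|+m)
\end{equation}
for all $\tau\in\{\tau_0,\ldots,\tau_{k+1}\}$ and $l\in\{0,\ldots,n\}$. We use Hoeffding's lemma \cite{Hoe}: a centered random variable $Y$ with values in an interval of length $2$ satisfies $\E e^{\theta Y}\le e^{\theta^2/2}$ for all real $\theta$.

Fix $\tau$ and $l$ with $q=|l-\tau|\ge1$, and fix $\xi\in\{-1,1\}^{M+1}$. Write $\langle\xi,W(l)-W(\tau)\rangle=A+B$, where $A$ comes from the first $M$ coordinates and $B$ from the last. Each is a sum of $q$ independent centered terms. Hoeffding's lemma applies to the terms of $A$, and \eqref{eq:subg} to those of $B$. By the Cauchy--Schwarz inequality,
\[
\E e^{\theta(A+B)}\le\big(\E e^{2\theta A}\,\E e^{2\theta B}\big)^{1/2}\le e^{q(1+\sigma^2)\theta^2}.
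\]
Markov's inequality with $\theta=\eta/(2(1+\sigma^2))$ yields
\[
P\big(A+B>\eta(q+m)\big)\le e^{-\kappa q-2\kappa m}.
\]
Now $\|z\|=\max_\xi\langle\xi,z\rangle$, and each $q$ arises from at most $2k+2$ pairs $(\tau,l)$. So \eqref{eq:cone} fails with probability at most
\[
2^{M+1}(2k+2)\,e^{-2\kappa m}\sum_{q\ge1}e^{-\kappa q}\le\beta,
\]
by the choice of $m$ and because the sum is at most $1/\kappa$.

Assume \eqref{eq:cone}. In case (i), divide it by $|l-\tau|>m$. In case (ii), we have $l\ne\tau$ and
\begin{multline*}
(l-a)\big(S[a,l]-\bS[\tau,l]\big)=W(l)-W(a)\\
+(\tau-a)\big(\bS[a,\tau]-\bS[\tau,l]\big),
\end{multline*}
where the last term is absent if $a=\tau$. Using \eqref{eq:cone} at $l$ and at $a$ gives $\|W(l)-W(a)\|\le\eta(|l-a|+4m)$. Every chord slope of $\bS$ is a convex combination of the $\mu_r$, so the last term has norm at most $Rm$. By \eqref{eq:room}, the right side has norm at most
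\[
\eta|l-a|+(4\eta+R)m\le2\eta|l-a|.
\]
Dividing by $|l-a|$ completes the proof. \qed

\end{document}
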